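# Polarization diversity for high numerical aperture phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the polarization of light can replace defocus in high numerical aperture (NA) phase retrieval, and show that it can. For every NA in (0,1), four vectorial point-spread-functions (PSFs) recorded in one plane, with three linear polarizations and one circular polarization, determine the pupil function up to a global phase and the twin image. The twin is excluded as well unless the left and right circular images coincide. The result holds for every integrable pupil function and every pixel array with at least five nonzero entries. It needs no mask, smoothness or genericity. One further, slightly defocused image removes the twin in all cases, and for NA ≤ 0.985 three circularly polarized images in two planes suffice. As a consequence, alternating projections converge locally linearly for these data without a metric subregularity assumption.

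## 1. Introduction

A single Fourier intensity does not determine the field in the pupil of an optical system. Translates of the field and its conjugate reflection, the *twin*, give the same image, and so do the fields obtained by conjugating factors of its Fourier transform [1, 2]. The usual remedies are to add defocus [3], to insert designed masks [4], or to make the aperture asymmetric [5, 6]. Masks can determine every signal, while the asymmetric aperture theorem in [6] concerns almost every discrete signal.

At high NA, images are described by the vectorial PSF [7]. Thao, Soloviev, Luke and Verhaegen [8] developed projection methods for this model. They sum over the input polarizations and rely on a defocus stack, and their convergence theorem assumes a metric subregularity property which they leave unverified. Polarized images have been used in computations and experiments [9, 10, 11], in combination with defocus or phase masks. To our knowledge, it has not been asked whether polarization alone determines the pupil.

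In this paper we answer that question. In the scalar model all polarizations give the same image. In the vectorial model, four polarizations in a single plane remove every ambiguity except the global phase and the twin, and the data show whether the twin survives (Theorem 6.1). The effect that detects the twin is the well-known spin–orbit interaction of focused light [12]. Among finite Zernike expansions of the pupil function, only rotationally symmetric ones remain ambiguous (Proposition 8.1).

The proof starts from the standard rank-two tensor associated with two solutions [13]. We multiply it by exponential weights and show that it degenerates to a distribution with finite support, on which the polarization factors can be examined by hand. This step borrows ideas from the subharmonic proof of the theorem of supports [14, chapter 16], from Wiman–Valiron theory [15] and from generic initial ideals [16, chapter 15].

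Section 2 formulates the problem and section 3 computes the imaging kernels. The degeneration is constructed in section 4 and its limits are studied in section 5. Sections 6 and 7 contain the uniqueness and convergence theorems. Section 8 gives examples.

### 1.1. Mathematical notation

We fix the NA value $a\in(0,1)$ and the aperture $\mathcal P=\{k\in\mathbb R^2:|k|\le a\}$. A *pupil* is a finite complex measure $f$ on $\mathcal P$. This covers both integrable functions $\mathcal A e^{\mathrm i\Phi}$ and pixel arrays. The twin is $\tilde f(k)=\overline{f(-k)}$, and $\mathbb Tf=\{cf:|c|=1\}$.

The dot product and the pairing $\langle\cdot,\cdot\rangle$ are bilinear. For a nonzero measure $P$ on $\mathcal P^l$, put $\sigma=k^1+\dots+k^l$ and
$$P_y=e^{y\cdot\sigma}P\quad(y\in\mathbb C^2),\qquad \Sigma(P)=\sigma(\operatorname{supp}P),\qquad h_P(\omega)=\max_{s\in\Sigma(P)}s\cdot\omega .$$
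The support function $h_P$ is differentiable at all but countably many unit vectors, and its gradient lies in $\Sigma(P)$. The rank, column space and transpose $P^t$ of a two-fold tensor have their matrix meanings.

### 1.2. Polarized point-spread-functions

Let $\kappa(k)=\sqrt{1-|k|^2}$. The six polarization factors of [8] form the matrix
$$E(k)=\begin{pmatrix}1-\frac{k_1^2}{1+\kappa}&-\frac{k_1k_2}{1+\kappa}\\[2pt] -\frac{k_1k_2}{1+\kappa}&1-\frac{k_2^2}{1+\kappa}\\[2pt] -k_1&-k_2\end{pmatrix}.$$
Light with unit Jones vector $p\in\mathbb C^2$ produces the total intensity
$$I_p[f](x)=\Big|\int E(k)p\,e^{-\mathrm ix\cdot k}\,df(k)\Big|^2,\qquad x\in\mathbb R^2. \tag{1}$$
By reciprocity, (1) also describes an unpolarized point source imaged through an analyzer; compare [10]. We use
$$X=(1,0),\quad Y=(0,1),\quad D=(1,1)/\sqrt2,\quad R=(1,\mathrm i)/\sqrt2,\quad L=\bar R .$$
The vectorial PSF of [8] is $I_X+I_Y=I_R+I_L$. Defocus by $z$ replaces $f$ with $e^{\mathrm iz\kappa}f$.

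## 2. Problem formulation

### 2.1. Phase retrieval in a single plane

Given the images of $f$, we consider the problem
$$\text{find all pupils } g \text{ with } I_p[g]=I_p[f]\quad(p=X,Y,D,R). \tag{2}$$
Since $E(-k)=\operatorname{diag}(1,1,-1)E(k)$, we have
$$I_p[\tilde f]=I_{\bar p}[f]. \tag{3}$$

**Definition 2.1 (chirality).** A pupil $f$ is *chiral* if $I_R[f]\ne I_L[f]$.

By (3), the twin solves (2) exactly when $f$ is not chiral. This can be read from the data, because $I_L=I_X+I_Y-I_R$.

### 2.2. Tensor formulation

Expanding the square in (1) gives
$$I_p[f](x)=\langle(f\otimes\tilde f)_{-\mathrm ix},K_p\rangle,\qquad K_p(k,k')=E(k)p\cdot\overline{E(-k')p}.$$
We call $K$ a *null kernel* of $P$ if $\langle P_y,K\rangle=0$ for all $y\in\mathbb C^2$. For two pupils put
$$T=f\otimes\tilde f-g\otimes\tilde g,\qquad S=T+T^t. \tag{4}$$
By analytic continuation, $I_p[f]=I_p[g]$ if and only if $K_p$ is a null kernel of $T$.

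## 3. Calculation of kernels

In this section we identify $\mathbb R^2$ with $\mathbb C$. Put $w=k/(1+\kappa)$, denote values at $k'$ by primes, and define
$$N=(1+\kappa)(1+\kappa'),\qquad \alpha=\tfrac12\sqrt N\,(1-w\bar w'),\qquad \beta=\tfrac12\sqrt N\,(w+w').$$
Since $|w|<1$ and $1+|w|^2=2/(1+\kappa)$, we have $\Re\alpha>0$ and $|\alpha|^2+|\beta|^2=1$. Below, $\Re\alpha^2$ means $\Re(\alpha^2)$.

**Lemma 3.1 (closed forms).** *We have $K_R=\alpha^2$ and $K_L=\bar\alpha^2$. If $g$ solves (2), then*
$$\Re\alpha^2,\qquad \Re\beta^2,\qquad \Im\beta^2 \tag{5}$$
*are null kernels of $T$ and of $S$, and $\Im\alpha^2$ is a null kernel of $T$.*

**Proof.** Substituting $k=2w/(1+|w|^2)$ gives
$$\sqrt2\,(1+|w|^2)E(k)R=(1-w^2,\ \mathrm i(1+w^2),\ -2w).$$
Hence $K_R=\alpha^2$ and $E(k)R\cdot E(-k')R=-\beta^2$. For $p=(\cos\psi,\sin\psi)$ it follows that
$$K_p=\Re\alpha^2-\Re(e^{-2\mathrm i\psi}\beta^2).$$
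Thus $K_X,K_Y,K_D$ span the kernels (5), and $K_R$ adds $\Im\alpha^2$. Exchanging $k$ and $k'$ conjugates $\alpha$ and fixes $\beta$. So the kernels (5) are also null kernels of $T^t$. □

A rotation fixes $\alpha$ and multiplies $\beta$ by a unimodular constant, so it preserves these spans. To study a fibre $k+k'=s\neq0$ we may therefore take $s=(2b,0)$ with $b>0$. We parametrize it by
$$k=b+u,\qquad k'=b-u,\qquad u\in\Lambda=\{u:|b\pm u|<1\},$$
and put
$$\eta=\frac{\kappa+\kappa'}2,\qquad \zeta=\frac{\kappa'-\kappa}2,\qquad \tau=\frac{u_2}{\sqrt N}.$$

**Lemma 3.2 (kernels on a fibre).** *The following statements hold on $\Lambda$.*

1. *We have $\Im\alpha=-b\tau$, $\Im\beta=\zeta\tau$, $|\beta|^2=b^2+\zeta^2$ and $\Re\beta>0$.*
2. *The map $u\mapsto(\zeta,\tau)$ is a diffeomorphism onto its image.*
3. *The kernel $\Pi=\Re\alpha^2+\Re\beta^2=1-2(b^2+\zeta^2)\tau^2$ is at least $1/2$.*
4. *The function*
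$$H=\frac{|\beta|^2}{\Re\alpha^2+|\beta|^2}=\frac{b^2+\zeta^2}{1-2b^2\tau^2}$$
*is even in each coordinate, and $u_j\partial_jH>0$ whenever $u_j\ne0$.*

**Proof.** Subtracting and adding the formulas for $\kappa^2$ and $\kappa'^2$ gives the first two identities in
$$\zeta\eta=bu_1,\qquad |u|^2+\eta^2=1-b^2-\zeta^2,\qquad N=(1+\eta)^2-\zeta^2. \tag{6}$$

(1) We have $\Im(k\bar k')=2bu_2$ and $\sqrt N\beta=(1+\eta)b+\zeta u$. The claims follow from these formulas and (6).

(2) By (6), $\eta$ is a positive root of
$$(1+\zeta^2/b^2)\eta^2+\tau^2\big((1+\eta)^2-\zeta^2\big)=1-b^2-\zeta^2 .$$
The left side has positive derivative for $\eta>0$. So $\eta$ is a uniquely determined smooth function of $(\zeta,\tau)$. The same is then true of $u_1=\zeta\eta/b$ and $u_2=\tau\sqrt N$.

(3) The formula follows from (1) and $|\alpha|^2+|\beta|^2=1$. By (6), $\tau^2\le u_2^2\le1-|\beta|^2$. Hence $\Pi\ge1-2|\beta|^2(1-|\beta|^2)\ge1/2$.

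(4) The denominator is at least $\Pi$. The functions $\eta$ and $\log N$ are concave and even in each coordinate, so $u_j\partial_j\eta\le0$ and $u_j\partial_jN\le0$. Consequently $u_j\partial_j$ is nonnegative on both $\zeta^2=b^2u_1^2/\eta^2$ and $\tau^2=u_2^2/N$. For $u_j\neq0$ it is positive on $\zeta^2$ if $j=1$, and on $\tau^2$ if $j=2$. □

## 4. Reduction to point masses

Fix $r\in(a,1)$. Let $\mathcal O$ be the Bergman space of square integrable holomorphic functions on the ball of radius $r$ in $\mathbb C^2$. It contains the entries of $E$ and $e^{\pm\mathrm iz\kappa}E$, and polynomials are dense in it.

Let $\mathcal X$ be the dual Hilbert space. Measures on $\mathcal P^l$ embed continuously and injectively in $\mathcal X^{\otimes l}$. Multiplication by $k_j$ is a bounded operator $M_j$ on $\mathcal X$, and
$$\|e\cdot M\|\le r\quad\text{for every real unit vector } e. \tag{7}$$
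Multiplication by $\sigma_j$ is likewise bounded on $\mathcal X^{\otimes l}$.

**Fact 4.1 (compactness).** *Let $q\in\mathcal P$ and let $(x_n)$ be bounded in $\mathcal X$. If $(M_j-q_j)x_n$ converges in norm for $j=1,2$, then a subsequence of $(x_n)$ converges in norm.*

**Proof.** There are bounded operators $G_j$ on $\mathcal O$ with
$$\varphi=\varphi(q)+\sum_j(k_j-q_j)G_j\varphi .$$
This is the solution of Gleason's problem [17], which we recall. For $q=0$ take $G_jk^\gamma=(\gamma_j/|\gamma|)k^\gamma/k_j$ for $\gamma\neq0$, and $G_j1=0$. The monomials are orthogonal, with squared norms proportional to $r^{2|\gamma|}\gamma!/(|\gamma|+2)!$, so $\|G_j\|^2\le3/r^2$. For general $q$, compose with an automorphism $k\mapsto C(k-q)/(r^2-k\cdot q)$ of the ball, where $C$ is an invertible matrix.

By transposition, $x=\langle x,1\rangle\delta_q+\sum_jG_j^t(M_j-q_j)x$. The claim follows. □

**Lemma 4.2 (approximate eigenvectors).** *Let $P^1,\dots,P^m$ be nonzero measures on powers of $\mathcal P$. Suppose that each $h_{P^\nu}$ is differentiable at the unit vector $\omega$, with gradient $s^\nu$. Then for every $\varepsilon>0$ there is $y\in\mathbb C^2$ such that*
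$$\|(\sigma_j-s^\nu_j)P^\nu_y\|\le\varepsilon\|P_y^\nu\|\qquad\text{for all } j,\nu .$$

**Proof.** The function $F^\nu(y)=e^{-s^\nu\cdot y}P^\nu_y$ is entire and nowhere zero. Thus $v^\nu=\log\|F^\nu\|$ is smooth and subharmonic on $\mathbb R^4$. Computing $\Delta\|F^\nu\|^2$ in two ways gives
$$Q^\nu:=\sum_j\frac{\|(\sigma_j-s_j^\nu)P^\nu_y\|^2}{\|P^\nu_y\|^2}=\tfrac12\Delta v^\nu+|\nabla v^\nu|^2. \tag{8}$$
The left side is bounded, so $v^\nu$ is Lipschitz. Estimating the total variation of $P^\nu_y$ gives
$$v^\nu(y)\le C+h_{P^\nu}(\Re y)-s^\nu\cdot\Re y. \tag{9}$$

We claim that $\limsup_{\lambda\to\infty}\lambda^{-1}\sum_\nu v^\nu(\lambda\omega)\ge0$. Otherwise $P=\bigotimes_\nu P^\nu$ satisfies $\|P_{\lambda\omega}\|\le Ce^{\lambda t_0}$ for all $\lambda\ge0$ and some $t_0<h_P(\omega)$. For a polynomial $\varphi$, let $\mu$ be the image of $\varphi P$ under $\omega\cdot\sigma$.

The function $z\mapsto\int e^{z(t-t_0)}d\mu(t)$ has exponential type and is bounded on the imaginary and positive real axes. By the Phragmén–Lindelöf principle it is bounded for $\Re z\ge0$. By the Paley–Wiener theorem, $\mu$ vanishes on $(t_0,\infty)$. As $\varphi$ is arbitrary, $(\omega\cdot\sigma-t_0)_+P=0$. This contradicts $t_0<h_P(\omega)$ and proves the claim.

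By (9), $v^\nu(\lambda\omega)\le C$. The claim therefore provides $\lambda_n\to\infty$ with $v^\nu(\lambda_n\omega)=o(\lambda_n)$ for all $\nu$. Choose $\varrho_n\to\infty$ with $\varrho_n=o(\lambda_n)$ and $v^\nu(\lambda_n\omega)=o(\varrho_n)$ for all $\nu$. For fixed $\nu$ put
$$v_n(\xi)=v^\nu(\lambda_n\omega+\varrho_n\xi)/\varrho_n .$$
These functions are subharmonic and uniformly Lipschitz, and $v_n(0)\to0$. By (9) and differentiability at $\omega$, every subsequential limit is nonpositive. The maximum principle shows that $v_n\to0$ locally uniformly.

For a nonzero test function $\chi\ge0$ we obtain $\int\chi\Delta v_n=\int v_n\Delta\chi\to0$. Since $\Delta v_n\ge0$, also
$$\int\chi|\nabla v_n|^2=\tfrac12\int v_n^2\Delta\chi-\int\chi v_n\Delta v_n\to0 .$$
By (8), $\int\chi(\xi)\sum_\nu Q^\nu(\lambda_n\omega+\varrho_n\xi)\,d\xi\to0$. Hence $\sum_\nu Q^\nu\le\varepsilon^2$ at some point. □

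**Proposition 4.3 (limit tensors).** *Let $V$ be a finite-dimensional space of pupils, let $T^1,\dots,T^m\in V\otimes V$ be nonzero, and let $\omega_0$ be any unit vector. There is a sequence $y_n\in\mathbb C^2$ such that each $T^\nu_{y_n}/\|T^\nu_{y_n}\|$ converges in norm to a distribution $T^\nu_\infty$ with finite support in $\mathcal P^2$. Moreover,*
$$(k+k'-s^\nu)T^\nu_\infty=0\quad\text{for some } s^\nu\in\Sigma(T^\nu)\text{ with } s^\nu\cdot\omega_0=h_{T^\nu}(\omega_0). \tag{10}$$

**Proof.** Choose a basis $f_1,\dots,f_d$ of $V$ and put $W^l=f_1\wedge\dots\wedge f_l$. Let $\omega$ be a direction at which the support functions of all $W^l$ and $T^\nu$ are differentiable. Put $t^0=0$, $t^l=\nabla h_{W^l}(\omega)$ and $q^l=t^l-t^{l-1}$.

Apply Lemma 4.2 to all these measures. Let $x_1,\dots,x_d$ be the Gram–Schmidt orthonormalization of $(f_1)_y,\dots,(f_d)_y$. Then $W^l_y$ is a multiple of $x_1\wedge\dots\wedge x_l$.

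Write $(\cdot\mid\cdot)$ for the inner product, and $\pi_l$ for the orthogonal projector onto $\{x_1,\dots,x_l\}^\perp$. The vector $(\sigma_j-t_j^l)(x_1\wedge\dots\wedge x_l)$ is the orthogonal sum
$$\Big(\sum_{i\le l}(M_jx_i\mid x_i)-t^l_j\Big)x_1\wedge\dots\wedge x_l+\sum_{i\le l}x_1\wedge\dots\wedge\pi_lM_jx_i\wedge\dots\wedge x_l .$$
Using this for $l$ and $l-1$ yields
$$|(M_jx_l\mid x_l)-q^l_j|\le2\varepsilon,\qquad \operatorname{dist}\big((M_j-q_j^l)x_l,\ \operatorname{span}(x_1,\dots,x_{l-1})\big)\le3\varepsilon. \tag{11}$$
The real vector $q^l$ depends on neither $\varepsilon$ nor $r$. By (7) and (11), $|q^l|\le r$ for every $r\in(a,1)$. Therefore $q^l\in\mathcal P$.

Now fix $r$ and perform the construction with admissible directions $\omega_n\to\omega_0$ and $\varepsilon=1/n$. Pass to a subsequence along which the points $q^l$, the gradients $\nabla h_{T^\nu}(\omega_n)$ and the numbers $(M_jx_l\mid x_i)$ converge. By (11), Fact 4.1 and induction on $l$, every $x_l$ converges in norm along a further subsequence.

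In the limit, $(M_j-q^l_j)x_l$ lies in the span of $x_1,\dots,x_{l-1}$. So the limit vectors annihilate the product of the maximal polynomial ideals of $q^1,\dots,q^d$. They are therefore distributions supported at these points.

Finally, the normalized tensors have coefficient matrices of norm one in the basis $x_i\otimes x_l$. A last subsequence makes these matrices converge. Passing to the limit in Lemma 4.2 gives (10). □

## 5. Geometry of the limit tensors

Consider a limit tensor with $s\ne0$, in the coordinates of section 3. By (10), it acts by restricting functions to the fibre and applying a nonzero, finitely supported distribution $\mu$ on $\Lambda$. It annihilates every null kernel in $\mathcal O\otimes\mathcal O$ of the original tensor, and its rank is at most that of the original tensor.

The rank equals that of the form $(\varphi,\psi)\mapsto\mu(\varphi\psi)$ on polynomials. This is the codimension of the ideal $\{\varphi:\varphi\mu=0\}$. If it is at most two, then $\mu$ is *elementary*, meaning that
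$$\mu(\varphi)=c\varphi(v)+c'\varphi(v')\quad(v\ne v')\qquad\text{or}\qquad \mu(\varphi)=c\varphi(v)+\partial_e\varphi(v)\quad(e\in\mathbb C^2).$$
We say that $\varphi$ is *constant along* $\mu$ if $\varphi(v)=\varphi(v')$ in the first case, and if $\partial_e\varphi(v)=0$ in the second. Smooth functions of real functions with this property have it too.

**Fact 5.1 (elementary distributions).** *Suppose that a nonzero elementary $\mu$ annihilates a nowhere vanishing function $\varphi_0$. Then $cc'\ne0$ in the first case, and $e\ne0$ in the second. If $\mu(\varphi)=0$, then $\varphi/\varphi_0$ is constant along $\mu$. The functions $\zeta$ and $\tau$ are not both constant along $\mu$.*

**Proof.** The nonzero elementary distribution $\varphi_0\mu$ annihilates the constants, which gives the first two claims. The last follows from Lemma 3.2(2). □

For $q\ne0$ and $-1<\theta<1$, let $Z(q,\theta)=\operatorname{span}(\delta_q,\delta_{\theta q})$. Let $Z(q,1)=\operatorname{span}(\delta_q,q\cdot\nabla\delta_q)$.

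**Lemma 5.2 (limits of rank two).** *Suppose that a limit tensor with $s\ne0$ has rank at most two and annihilates the kernels (5) and $\Im\alpha^2$. Then its column space is $Z(q,\theta)$ for some $q\in\mathcal P$ and $\theta\in(-1,1]$ with $(1+\theta)q=s$.*

**Proof.** By Fact 5.1, the real and imaginary parts of $\alpha^2/\Pi$ and $\beta^2/\Pi$ are constant along $\mu$. They determine $\alpha$ and $\beta$ smoothly, because $\Pi,\Re\alpha,\Re\beta>0$ and $|\alpha|^2+|\beta|^2=1$. By Lemma 3.2(1), the functions $\tau$, $\zeta^2$ and $\zeta\tau$ are constant along $\mu$. Hence $\zeta$ is not.

In the two-point case this forces $\tau(v)=\tau(v')=0$ and $\zeta(v')=-\zeta(v)$. Thus $v'=-v$ and $v_2=0$. In the derivative case it forces $\zeta(v)=\tau(v)=0$, so $v=0$. Then $\partial_e\tau(0)=0$ gives $e_2=0$. Substituting $k=s/2+u$ gives the stated column space in both cases. □

The symmetric tensor $S$ can have rank four, and only the three kernels (5) are available for it. The next lemma shows that they suffice once its limit is tied to the limit of $T$.

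**Lemma 5.3 (symmetric limits).** *Let $s=(2b,0)$ with $b>0$, and let $\theta\in(-1,1]$ and $q\in\mathcal P$ satisfy $(1+\theta)q_1\ge2b$. Let $\mu$ be an even, finitely supported distribution on $\Lambda$ that annihilates the kernels (5). Suppose that it also annihilates*
$$\varphi(s/2+u)\,\psi(s/2-u) \tag{12}$$
*for all polynomials $\varphi,\psi$ annihilated by $Z(q,\theta)$. Then $\mu=0$.*

**Proof.** Suppose that $\mu\neq0$. Put $v=q-s/2$ and $v'=\theta q-s/2$. The hypothesis gives
$$v_1\ge|v'_1|,\qquad v_2'=\theta v_2. \tag{13}$$
Let $J$ be the ideal of the polynomials $\varphi(s/2+u)$ in (12), and let $\check J$ be its image under $u\mapsto-u$. Then $\mu$ annihilates $J\check J$.

In the first three cases below, $\mu$ acts on even functions as a nonzero elementary distribution $\mu_0$. The kernels (5) are even, so Fact 5.1 applies to $\mu_0$ with $\varphi_0=\Pi$. In particular, $H$ and $\Im\beta^2/\Pi$ are constant along $\mu_0$.

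*Case 1: $v'\ne\pm v$.* Here $|\theta|<1$ and $v\ne0$. The distribution $\mu$ consists of point masses at $\pm v$ and $\pm v'$. If $v'=0$, the ideal also allows first derivatives at $0$, but evenness excludes them. Thus $H(v)=H(v')$. However, (13) gives $|v_j|\ge|v_j'|$ for both $j$, with at least one strict inequality. This contradicts Lemma 3.2(4).

*Case 2: $v'=-v\ne0$.* Here $v_2=0$, so $\tau(v)=0$ and $\zeta(v)\ne0$. The ideal $J\check J$ is the product of the squared maximal ideals of $\pm v$. So $\mu_0$ is of derivative type at $v$. At that point
$$dH=2\zeta\,d\zeta,\qquad d(\Im\beta^2/\Pi)=2\zeta\,(\Re\beta)\,d\tau .$$
Hence both $\zeta$ and $\tau$ are constant along $\mu_0$, contradicting Fact 5.1.

*Case 3: $v'=v\ne0$.* Here $\theta=1$, and $J$ and $\check J$ are comaximal. So $\mu_0$ is of derivative type at $v$, with $e$ a nonzero multiple of $q$. But Lemma 3.2(4) and $v_1\ge0$ give the contradiction
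$$\partial_qH(v)=(b+v_1)\partial_1H(v)+v_2\partial_2H(v)>0 .$$

*Case 4: $v=v'=0$.* Now $J=(u_1^2,u_2)$ and $J\check J=(u_1^4,u_1^2u_2,u_2^2)$. Being even, $\mu$ is determined by its values on $1$, $u_1^2$ and $u_1u_2$. Modulo $J\check J$, Lemma 3.2 and (6) give the Taylor expansions
$$\Pi\equiv1,\qquad \Re\beta^2\equiv b^2+c_1u_1^2,\qquad \Im\beta^2\equiv c_2u_1u_2,$$
with $c_1,c_2>0$. Hence $\mu=0$, a final contradiction. □

## 6. Uniqueness analysis

It remains to treat tensors supported on the fibre $s=0$.

**Fact 6.1 (the zero fibre).** *A finite sum $P$ of product measures with $\Sigma(P)=\{0\}$ has the form $\sum_kc_k\,\delta_k\otimes\delta_{-k}$. Its rank is the number of nonzero $c_k$. If $\Re\alpha^2$ is a null kernel of $P$, then $\sum_k c_k=0$.*

**Proof.** By Fubini's theorem, the restriction of a product measure to $\{k'=-k\}$ is atomic. The rank is that of a diagonal matrix, and $\alpha(k,-k)=1$. □

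We can now prove the main result.

**Theorem 6.2 (uniqueness from one plane).** *Let $0<a<1$, and let $f$ be a pupil whose support contains at least five points. The solution set of (2) is $\mathbb Tf$ if $f$ is chiral, and $\mathbb Tf\cup\mathbb T\tilde f$ otherwise.*

**Proof.** Let $g$ solve (2), put $V=\operatorname{span}(f,\tilde f,g,\tilde g)$, and define $T,S$ by (4). We show that $S=0$.

Suppose first that $\Sigma(S)$ contains a nonzero point. Let $s$ be a point of $\Sigma(S)$ farthest from the origin, and rotate so that $s=(2b,0)$. Apply Proposition 4.3 to $T$ and $S$ together, with $\omega_0=(1,0)$.

The limit $S_\infty$ lies on the fibre over $s$, since $s$ is the only point of $\Sigma(S)$ with maximal first coordinate. As $\Sigma(S)\subset\Sigma(T)$, the limit $T_\infty$ lies over a point whose first coordinate is at least $2b$. By Lemmas 3.1 and 5.2, the column space of $T_\infty$ is $Z=Z(q,\theta)$ with $(1+\theta)q_1\ge2b$.

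Let $\pi_n$ be the orthogonal projector onto the complement of the column space of $T_{y_n}$. Then $\pi_n\otimes\pi_n$ annihilates $T_{y_n}$ and its transpose, and hence $S_{y_n}$. Both $T_{y_n}$ and $T_\infty$ have rank two, so $\pi_n$ converges in norm to the projector $\pi$ onto $Z^\perp$. Dividing by $\|S_{y_n}\|$ and passing to the limit gives
$$(\pi\otimes\pi)S_\infty=0,\qquad\text{that is,}\qquad S_\infty\in Z\otimes\mathcal X+\mathcal X\otimes Z .$$
Thus $S_\infty$ annihilates the products (12). It is symmetric and annihilates the kernels (5). Lemma 5.3 gives $S_\infty=0$, whereas $\|S_\infty\|=1$.

Suppose next that $S\ne0$ and $\Sigma(S)=\{0\}$. In Fact 6.1 we have $c_k=c_{-k}$ and $\sum c_k=0$, so $S$ has rank at least three. If $\dim V=4$, it has rank four by (4). In either case its column space is $V$. Then $f$ is a combination of at most four point masses, contrary to the hypothesis.

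Hence $S=0$. This says that $f\tilde f=g\tilde g$ in the symmetric algebra of $V$, which is a polynomial ring. Unique factorization gives $g=cf$ or $g=c\tilde f$, and substitution gives $|c|=1$. Identity (3) completes the proof. □

**Theorem 6.3 (uniqueness from two planes).** *Let $0<|z|(1-\sqrt{1-a^2})<\pi$, and let the support of $f$ contain at least three points. Each of the following data sets determines $f$ among all pupils, up to a global phase:*

1. *the four images in (2) together with $I_R[e^{\mathrm iz\kappa}f]$, for any $a\in(0,1)$;*
2. *the three images $I_R[f]$, $I_L[f]$ and $I_R[e^{\mathrm iz\kappa}f]$, for $a<2\sqrt{3\sqrt2-4}=0.9851\ldots$*

**Proof.** Let $g$ have the same data, and suppose that $\Sigma(T)$ contains a nonzero point. Proposition 4.3 then yields a nonzero elementary $\mu$ on a fibre with $s\neq0$. It annihilates $\alpha^2$, $\bar\alpha^2$ and the defocused kernel $\alpha^2e^{-2\mathrm iz\zeta}$. Since $z\neq0$ and $|2z\zeta|<\pi$ on $\mathcal P^2$, Fact 5.1 shows that $\zeta$ is constant along $\mu$.

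In case (1), $\tau$ is also constant along $\mu$, as in the proof of Lemma 5.2.

In case (2), the bound on $a$ is equivalent to $|w|^2<1/\sqrt2$ on $\mathcal P$. Therefore $|\arg\alpha|\le\arcsin|ww'|<\pi/4$. Since $\bar\alpha^2/\alpha^2=e^{-4\mathrm i\arg\alpha}$ is constant along $\mu$, so is $\arg\alpha$. Then so is
$$\tau=-b^{-1}\sqrt{1-b^2-\zeta^2}\,\sin\arg\alpha .$$

Both cases contradict Fact 5.1. If $T\ne0$, Fact 6.1 now shows that $T$ has exactly two atoms. Its column space is then $\operatorname{span}(f,g)$, so $f$ is supported at two points at most, which is excluded. Hence $T=0$ and $g\in\mathbb Tf$. □

**Remark 6.4 (defocus alone).** No unpolarized defocus stack determines all pupils. The PSF $I_X+I_Y$ is covariant under rotations and reflections. Hence the two vortices $F(|k|)e^{\pm\mathrm i\arg k}$ have the same image at every depth.

## 7. Convergence analysis

We now use the discrete setting of [8]. Pupils are arrays on $\epsilon\mathbb Z^2\cap\mathcal P$, and $\mathcal F$ is the unitary $n\times n$ discrete Fourier transform. We assume the Nyquist condition $n\epsilon>4a$. Each image is then a trigonometric polynomial determined by its $n^2$ samples. The simulations in [8] satisfy this condition, with $n\epsilon=5$ and $a=0.95$.

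For $m$ images with polarizations $p_d$ and defocus values $z_d$, define the isometry
$$Uf=m^{-1/2}\big(\mathcal F(Ep_d\,e^{\mathrm iz_d\kappa}f)\big)_{d=1}^m\in(\mathbb C^3)^{mn^2}.$$
Let $A$ be its range. Given measured amplitudes $\rho$, let $B_\rho=\{x:|x_j|=\rho_j\text{ for all }j\}$. Finding a point of $A\cap B_\rho$ is the polarized version of the two-set feasibility model of [8]. In pupil coordinates, the alternating projection operator is $\mathcal T_\rho=U^*P_{B_\rho}U$.

Deducing convergence from a spectral gap is standard; see [18]. Here the gap comes from section 6.

**Theorem 7.1 (linear convergence).** *Let $f_*$ be a chiral array with at least five nonzero entries, measured as in (2). Alternatively, let $f_*$ and its data be as in Theorem 6.3. Let $\rho^*$ be the exact amplitudes. There are $c\in(0,1)$ and $\delta>0$ with the following property. If $\operatorname{dist}(f_0,\mathbb Tf_*)\le\delta$ and $\|\rho-\rho^*\|\le(1-c)\delta$, then every sequence $f_{t+1}\in\mathcal T_\rho f_t$ satisfies*
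$$\operatorname{dist}(f_t,\mathbb Tf_*)\le c^t\operatorname{dist}(f_0,\mathbb Tf_*)+\frac{\|\rho-\rho^*\|}{1-c}.$$
*Moreover, $\|f-\mathcal T_{\rho^*}f\|\ge(1-c)\operatorname{dist}(f,\mathbb Tf_*)$ near $f_*$, so metric subregularity holds.*

**Proof.** Spheres of radius zero are points, so $\mathcal T_{\rho^*}$ is single-valued and smooth near $f_*$. Its real derivative is $G=U^*\pi U$, where $\pi$ is the orthogonal projector onto the tangent space of $B_{\rho^*}$ at $Uf_*$. Thus $G$ is symmetric, $0\le G\le1$, and $G(\mathrm if_*)=\mathrm if_*$.

If $Gh=h$, then $Uh$ is tangent to $B_{\rho^*}$. So $f_*+th$ and $f_*-th$ have the same data for real $t$. The hypotheses on $f_*$ are open conditions. For small $t\ne0$, section 6 therefore gives $f_*+th=\gamma(f_*-th)$ with $|\gamma|=1$. This implies $h\in\mathrm i\mathbb Rf_*$.

Hence $G$ has norm $c_0<1$ on the real orthogonal complement of $\mathrm if_*$. Fix $c\in(c_0,1)$. If $f_*$ is the point of $\mathbb Tf_*$ nearest to $f$, then $f-f_*$ lies in that complement. Taylor's formula and invariance under global phases give $\delta>0$ such that
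$$\operatorname{dist}(\mathcal T_{\rho^*}f,\mathbb Tf_*)\le c\operatorname{dist}(f,\mathbb Tf_*)\qquad\text{whenever }\operatorname{dist}(f,\mathbb Tf_*)\le\delta .$$
Changing the radii from $\rho^*$ to $\rho$ moves the projection by at most $\|\rho-\rho^*\|$. Induction gives the first assertion, and the triangle inequality gives the second. □

**Remark 7.2 (constants).** The constants depend on $f_*$, the grid and the NA, and we do not estimate them. In a single plane the four images merge as $a\to0$, so the effect is weak at low NA.

## 8. Examples

By Lemma 3.1, two point masses that are not collinear with the origin form a chiral pupil. On any grid containing such a pair, the arrays that are not chiral therefore form a proper real algebraic subset. For continuous pupils there are explicit criteria. We use polar coordinates $(\varrho,\vartheta)$.

**Proposition 8.1 (criteria for chirality).**

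1. *Suppose that near the rim $f$ has a nonvanishing density, of class $C^1$ up to the rim. If $f/\tilde f$ is not constant on the rim, then $f$ is chiral.*
2. *Let $f=\sum_\ell F_\ell(\varrho)e^{\mathrm i\ell\vartheta}$ be a nonzero finite sum with each $F_\ell$ real analytic on $[0,a]$. Then $f$ fails to be chiral if and only if $\tilde f\in\mathbb Tf$ or $f$ is rotationally symmetric.*

**Proof.** Define the alternating bilinear map $C(g_1,g_2)(y)=\langle(g_1\otimes g_2)_y,\Im\alpha^2\rangle$. The pupil $f$ is chiral exactly when $C(f,\tilde f)\ne0$. In polar coordinates,
$$\Im\alpha^2=-\tfrac12\varrho\varrho'\sin(\vartheta-\vartheta')\big(1-|ww'|\cos(\vartheta-\vartheta')\big). \tag{14}$$
We apply Laplace's method at $y=(\lambda,0)$ as $\lambda\to\infty$. Substitute $\varrho=a-t/\lambda$ and $\vartheta=x/\sqrt\lambda$, and likewise for the primed variables. Apart from the factor $e^{2a\lambda}$, the weight tends to $e^{-t-t'-a(x^2+x'^2)/2}$, and (14) is asymptotic to a nonzero multiple of $(x-x')/\sqrt\lambda$.

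Near $(a,0)$ we have $a-\varrho\cos\vartheta\ge c(a-\varrho+\vartheta^2)$ for some $c>0$, which justifies dominated convergence. The rest of the aperture contributes exponentially less.

(1) Rotate so that $\partial_\vartheta(f/\tilde f)\ne0$ at $(a,0)$. By antisymmetry we may replace $f(k)\tilde f(k')$ with $\frac12\big(f(k)\tilde f(k')-\tilde f(k)f(k')\big)$. The leading integrand is then the weight times a nonzero multiple of $(x-x')^2$. Its integral is nonzero.

(2) If $\tilde f\in\mathbb Tf$, then $f$ is not chiral by (3). If $f$ is rotationally symmetric, then so is $I_R[f]$, and it equals its mirror image $I_L[f]$.

Conversely, suppose that $f,\tilde f$ are linearly independent and $C(f,\tilde f)=0$. By elimination, their span has a basis whose highest angular modes $g_\nu=G_\nu(\varrho)e^{\mathrm i\ell_\nu\vartheta}$, $\nu=1,2$, are linearly independent. Let $j_\nu$ be the order of vanishing of $G_\nu$ at $a$. If $\ell_1=\ell_2$, we can arrange that $j_1\ne j_2$. Since (14) is rotation invariant, extracting the angular mode $\ell_1+\ell_2$ gives $C(g_1,g_2)=0$.

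The kernel (14) changes sign when both angles do. So in this integral the angular factor may be replaced with $\mathrm i\sin(\ell_1\vartheta+\ell_2\vartheta')$. The leading integrand is then the weight times a nonzero multiple of
$$(x-x')(\ell_1x+\ell_2x')\,t^{j_1}t'^{\,j_2}.$$
Its integral is a nonzero multiple of $\ell_1-\ell_2$. Hence $\ell_1=\ell_2=\ell$.

Now exchange $\vartheta$ and $\vartheta'$ and average. This replaces the exponential with
$$e^{\frac\lambda2(\varrho+\varrho')(\cos\vartheta+\cos\vartheta')}\sinh\big(\tfrac\lambda2(\varrho-\varrho')(\cos\vartheta-\cos\vartheta')\big).$$
The leading integrand becomes the weight times a nonzero multiple of
$$\ell\,(x^2-x'^2)^2(t-t')\,t^{j_1}t'^{\,j_2}.$$
Its integral is a nonzero multiple of $\ell(j_1-j_2)$, so $\ell=0$. Thus neither $f$ nor $\tilde f$ has a positive angular mode. Taking the twin reverses the modes, so $f$ is rotationally symmetric. □

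Part (1) applies to a smooth, fully illuminated pupil $\mathcal Ae^{\mathrm i\Phi}$ whenever $\Phi(k)+\Phi(-k)$ varies along the rim, as it does for astigmatism.

Part (2) and Theorem 6.2 settle problem (2) for finite Zernike expansions of the pupil function, with or without Gaussian apodization. Such a pupil is determined up to a global phase unless it is rotationally symmetric. In that case the solution set is $\mathbb Tf\cup\mathbb T\bar f$.

**Proposition 8.2 (two polarizations do not suffice).** *For any two Jones vectors and any $n\ge1$, there are $2^n$ pupils with $n+1$ support points, distinct modulo global phase, that share both in-focus images.*

**Proof.** For unit Jones vectors $p,p'$, the quadratic form $|p\cdot e|^2-|p'\cdot e|^2$ on $\mathbb R^2$ is traceless. So it vanishes at some unit vector $e$. For $k,k'\in\mathbb Re$, the formulas in the proof of Lemma 3.1 give
$$K_p=\alpha^2-(2|p\cdot e|^2-1)|\beta|^2=K_{p'}.$$
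For pupils on this line the two images therefore coincide.

Consider $f=\sum_{j=0}^nc_j\delta_{j\epsilon e}$ with $c_0>0$. The Fourier coefficients of its image define a map $\Psi_\epsilon$ from an open subset of $\mathbb R^{2n+1}$ to $\mathbb R^{2n+1}$, smooth in $(\epsilon,c)$. The map $\Psi_0$ is the ordinary autocorrelation. It corresponds to $F\mapsto FF^*$, where $F(x)=\sum c_jx^j$ and $F^*(x)=x^n\overline{F(1/\bar x)}$.

For generic $F$, reflecting roots in the unit circle gives $2^n$ preimages of $FF^*$. Each has nonzero coefficients and is coprime to its reflection. Each is also a regular point of $\Psi_0$: the equation $GF^*+FG^*=0$ forces $G\in\mathrm i\mathbb RF$, and then $G=0$ because $G(0)$ is real. By the implicit function theorem, all $2^n$ preimages persist for small $\epsilon>0$. □

**Remark 8.3 (open cases).** We have not decided whether three suitably chosen polarizations in one plane can replace the four in Theorem 6.2. We have also not classified the pupils that fail to be chiral outside the class of Proposition 8.1(2).
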